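\documentclass{amsart}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\au}{a_{\bu}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Mad}{\mathcal{M}_{ad}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title[Uniform estimates for poroelastic optimal control]{Parameter-uniform error estimates for distributed optimal control of poroelasticity equations}
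\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We analyze the two-field scheme of Khan, Lee and Singh for box-constrained fluid source control of Biot's model. Our error constants are independent of the Lam\'e parameter $\lambda$, the storage coefficient $s_0\le1$ and the permeability scale $\delta\le1$, provided that $\sigma+\delta$ is bounded away from zero, where $\sigma=s_0+\alpha^2/(2\mu+\lambda)$. We assume an $H^1$ target pressure and $H^{1+s}$ regularity, $0<s<1$, of the stationary Darcy, Lam\'e and Stokes problems. The regularity of the optimal solution is proved. Up to the error in the initial data, the space-time $L^2$ errors of control and pressure are of order $\min\{h^\theta,\delta^{\theta/2-s}h^{2s}\}+\Delta t(\sigma+\Delta t)^{-1/2}$ for $0<\theta\le s$, $\theta<1/2$, even when the displacement locks. Parameter-independent graded grids with $n$ elements and $N$ time steps give $n^{-\theta/(d-1)}+N^{-1}$. Examples show that the uniform temporal orders are sharp, that $\theta$ cannot exceed $1/2$, and that the lower bound on $\sigma+\delta$ cannot be dropped.
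\end{abstract}

\maketitle

\section{Introduction}
Soft tissues, clays and tight rocks are porous materials that are often nearly incompressible or nearly impermeable. When fluid is injected or withdrawn in order to steer their pressure and deformation, one needs to know how accurate a computed control is in these regimes.

The standard description of such materials is Biot's model \cite{Biot}. Its solutions develop layers in space and time as the coefficients degenerate. An error bound in terms of higher Sobolev norms of the solution therefore does not by itself give uniform convergence. This paper proves bounds in terms of the data.

\subsection{Biot's consolidation model}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron. Its boundary has two partitions $\Gamma_p\cup\Gamma_f=\Gamma_d\cup\Gamma_t$ into polygonal parts, with $|\Gamma_p|,|\Gamma_d|,|\Gamma_t|>0$. Following \cite{KLS}, we differentiate the momentum balance in time. The displacement $\bu$ and the pressure $p$ then satisfy
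\begin{equation}\label{biot}
\begin{aligned}
-\dive\bigl(2\mu\epsilon(\dot\bu)+\lambda(\dive\dot\bu)\boldsymbol I\bigr)+\alpha\nabla\dot p&=\ff,\\
s_0\dot p+\alpha\dive\dot\bu-\dive(\delta\kappa_0\nabla p)&=-m
\end{aligned}
\end{equation}
in $(0,T)\times\Omega$, with initial values $(\bu_0,p_0)$. Pressure, normal flux, displacement and traction vanish on $\Gamma_p$, $\Gamma_f$, $\Gamma_d$ and $\Gamma_t$, respectively, the last condition also being differentiated in time. The numbers $\mu,\alpha>0$ and the constant symmetric positive definite matrix $\kappa_0$ are fixed. For a fixed $\nu_0>0$, the other coefficients are arbitrary constants with
\begin{equation}\label{range}
\lambda\ge0,\quad 0\le s_0\le1,\quad 0<\delta\le1,\quad \sigma+\delta\ge\nu_0,
\qquad \sigma:=s_0+\frac{\alpha^2}{2\mu+\lambda}.
\end{equation}
This range contains the incompressible limit $s_0=0$, $\lambda\to\infty$ at fixed permeability. It also contains the limit $s_0=0$, $\delta\to0$ at fixed $\lambda$, which is associated with poroelastic locking \cite{PW}.

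Optimal control of Biot's model was studied by Bociu and Strikwerda \cite{BS}. Khan, Lee and Singh \cite{KLS} introduced the scheme considered here. They proved that its control and state errors are $O(h^s+\Delta t)$ if the optimal state and adjoint lie in $H^1(0,T;H^{1+s}(\Omega))$. The constant depends on these norms and on the coefficients. Lee extended the analysis to thermo-poroelasticity \cite{Lee1}. The closest result to ours is \cite{Lee2}, where a three-field method with piecewise constant controls is shown to converge with first order, uniformly in $\lambda$, under regularity assumptions and a positive lower bound on the storage. That paper also points out that the effective mass loses uniform coercivity when $s_0\to0$ and $\lambda\to\infty$ together. Vanishing storage and viscosity are treated at the continuous level in \cite{Lee3}, and virtual elements for a stationary model with mechanical controls in \cite{GMV}. For the forward problem, a parameter-robust quasi-optimal discretization is given in \cite{KZ}.

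\subsection{Primary contributions}
We know of no earlier error estimate for this control problem that is uniform as $\sigma\to0$ or as $\delta\to0$. The regularity and error bounds below hold in the range \eqref{range}, under the stationary regularity Assumption~\ref{ass} with exponent $s$, for data as in \eqref{data}, and for $0<\theta\le s$, $\theta<1/2$. Errors are measured in space-time $L^2$, up to the error in the initial data.
\begin{itemize}
\item \textit{Uniform regularity of the optimal control:} We bound weighted first derivatives of the control in space and time (Theorem~\ref{thm:reg}). The state equation stops smoothing in space as $\delta\to0$ and in time as $\sigma\to0$, so the usual bootstrap through the projection formula is not uniform. We use commutator estimates and monotonicity instead.
\item \textit{Uniform error estimates for the two-field scheme:} Control, pressure and adjoint pressure converge with order
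\[
\min\{h^\theta,\ \delta^{\theta/2-s}h^{2s}\}+\Delta t\,(\sigma+\Delta t)^{-1/2}
\]
(Theorem~\ref{thm:main}). Thus they do not lock, although the displacement may. For fixed permeability and a graded time grid the order is $h^{2s}+N^{-1}$, uniformly in $\lambda$ and $s_0$. Grading the mesh as well gives $n^{-\theta/(d-1)}+N^{-1}$ in the whole range (Corollary~\ref{cor}).
\item \textit{Lower bounds:} The uniform orders $\Delta t^{1/2}$ and $N^{-1}$ are sharp. No shape-regular meshes give a uniform order better than $n^{-1/(2(d-1))}$, and without a lower bound on $\sigma+\delta$ uniform convergence can fail (Theorems~\ref{thm:low} and~\ref{thm:nec}).
\end{itemize}
Our hypotheses concern the domain and the data, whereas those of \cite{KLS} concern the solution. We do not treat the maximum-in-time state errors that are also estimated there.

\subsection{Organization of the paper}
Section~\ref{sec:wp} reduces the problem to a pressure equation and proves the uniform regularity. Section~\ref{sec:disc} describes the scheme, and Section~\ref{sec:err} contains the error analysis. The lower bounds are proved in Section~\ref{sec:low}.

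\section{Well-posedness and uniform regularity}\label{sec:wp}
In this section we derive the optimality system and estimate its solution independently of $\lambda$, $s_0$ and $\delta$.

\subsection{Notations}
We write $(\cdot,\cdot)$, $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $(\cdot,\cdot)_T$, $\|\cdot\|_T$ for those of $L^2((0,T)\times\Omega)$. We abbreviate $L^2(0,T;B)$ by $L^2_tB$, and similarly for $L^\infty$ and $H^1$. Let $\bV\subset H^1(\Omega)^d$ and $Q\subset H^1(\Omega)$ consist of the functions vanishing on $\Gamma_d$ and $\Gamma_p$, respectively. Set
\begin{gather*}
\au(\bv,\bw)=2\mu(\epsilon(\bv),\epsilon(\bw))+\lambda(\dive\bv,\dive\bw),\qquad \|\bv\|_{\au}^2=\au(\bv,\bv),\\
b(q,\bv)=-\alpha(q,\dive\bv),\qquad a_p(q,\phi)=\delta(\kappa_0\nabla q,\nabla\phi).
\end{gather*}
Let $A$ be the self-adjoint operator in $L^2(\Omega)$ of the form $(\kappa_0\nabla q,\nabla\phi)$ on $Q$. Let $Q^a$ be the domain of $A^{a/2}$, with norm $|q|_a=\|A^{a/2}q\|$.

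Since $|\Gamma_t|>0$, the divergence maps $\bV$ onto $L^2(\Omega)$. Hence, for $\xi\in[0,1]$ and square integrable $\bF,g$, there is a unique $(\bv,\pi)\in\bV\times L^2(\Omega)$ with
\begin{equation}\label{mixed}
2\mu(\epsilon(\bv),\epsilon(\bw))+(\pi,\dive\bw)=(\bF,\bw)\quad\forall\bw\in\bV,\qquad(1-\xi)\dive\bv-\xi\pi=g.
\end{equation}
This is the Stokes system for $\xi=0$ and a Lam\'e system otherwise. The following is assumed throughout.

\begin{assumption}\label{ass}
For some $s\in(0,1)$ we have $Q^{1+s}\subset H^{1+s}$, and for each $\xi\in[0,1]$ the solution of \eqref{mixed} lies in $H^{1+s}\times H^s$ whenever $\bF\in L^2$ and $g\in H^s$.
\end{assumption}

No uniformity in $\xi$ is assumed. The admissible $s$ are governed by the singular exponents at corners and edges \cite{Gri,Nic}. For the square in the experiments of \cite{KLS}, the smallest exponent is the root $0.594\ldots$ of $\cos(\pi x/2)=x$.

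Let $\Mad=\{m\in L^2_tL^2:m_a\le m\le m_b\}$ with real $m_a<m_b$. For $\gamma>0$ and $\alpha_u,\alpha_p\ge0$, the control problem is to minimize
\begin{equation}\label{cost}
J(\bu,p,m)=\frac{\alpha_u}2\|\bu-\bu_C\|_T^2+\frac{\alpha_p}2\|p-p_C\|_T^2+\frac\gamma2\|m\|_T^2
\end{equation}
over $m\in\Mad$, subject to \eqref{biot}. The data satisfy
\begin{equation}\label{data}
\ff,\bu_C\in L^2_tL^2,\qquad p_C\in H^1((0,T)\times\Omega),\qquad(\bu_0,p_0)\in\bV\times Q.
\end{equation}

Fix $\theta\in(0,s]$ with $\theta<1/2$. The positive constants $c,C$, and those hidden in $\lesssim$ and $\simeq$, may depend on $\Omega$ and its boundary partitions, on $T,\mu,\alpha,\kappa_0,\nu_0,s,\theta$, on $\gamma,\alpha_u,\alpha_p,m_a,m_b$, and on an upper bound for the norms in \eqref{data}. They never depend on $\lambda,s_0,\delta$. We put $\beta=(1+\lambda)^{-1}$, so that $\beta\lesssim\sigma\simeq s_0+\beta\lesssim1$.

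We use weighted spaces of a kind familiar from \cite{Gri,JK}. Let $\rho=\dist(\cdot,\partial\Omega)$. Let $\tilde\rho\simeq\rho$ be a smooth regularized distance, with $|\nabla^l\tilde\rho|\lesssim\rho^{1-l}$ for $l=1,2$ \cite[Chapter VI]{Stein}. Set $\zeta=\tilde\rho^{1-\theta}$ and $D=\zeta\nabla$, and define Hilbert spaces $X\subset Y$ by
\[
\|g\|_Y=\|\rho^{-\theta}g\|,\qquad\|g\|_X^2=\|g\|_Y^2+\|Dg\|^2.
\]
Multiplying $\zeta$ by a fixed cutoff function of $j\tilde\rho$ gives $\zeta_j\in C_c^\infty(\Omega)$ with $0\le\zeta_j\le\zeta$, $\zeta_j\to\zeta$ pointwise, and $|\nabla^l\zeta_j|\lesssim\rho^{1-\theta-l}$ for $l\le2$. We have continuous embeddings
\begin{equation}\label{emb}
H^1\subset X\subset Q^\theta\subset H^\theta\subset Y,\qquad L^\infty\subset Y,\qquad Q^a\subset H^a\quad(0\le a\le1+s).
\end{equation}
Here $H^\theta\subset Y$ is Hardy's inequality for $\theta<1/2$ \cite[Section 1.4.4]{Gri}, and the last embedding follows by interpolation. To see that $X\subset Q^\theta=(L^2,Q)_{\theta,2}$, let $\chi_t=\min\{1,(\rho/t-1)_+\}$. Then
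\[
\|g-\chi_tg\|+t\|\nabla(\chi_tg)\|\le2\|g\|_{L^2(\rho<2t)}+t\|\nabla g\|_{L^2(\rho>t)},
\]
and we integrate the square against $t^{-1-2\theta}dt$.

Finally, if $g\in Y$ and $\Delta g=\dive\bF$ with $\zeta\bF\in L^2$, then $g\in H^1_{\rm loc}$, and testing with $\zeta_j^2g$ gives the Caccioppoli inequality
\begin{equation}\label{cacc}
\|g\|_X\lesssim\|g\|_Y+\|\zeta\bF\|.
\end{equation}

\subsection{Optimality conditions}
We eliminate the displacement as in \cite{Sho,Lee2}. Define $G\bF,Zq\in\bV$ by
\[
\au(G\bF,\bv)=(\bF,\bv),\qquad\au(Zq,\bv)=\alpha(q,\dive\bv)\qquad\forall\bv\in\bV.
\]
The $L^2$ adjoint of $Z$ is $Z^*=\alpha\dive G$. The operator $E=s_0+\alpha\dive Z$ is self-adjoint in $L^2(\Omega)$, and
\begin{equation}\label{Ecoer}
(Eq,q)=s_0\|q\|^2+\alpha^2\sup_{\bv\in\bV}\frac{(q,\dive\bv)^2}{\|\bv\|_{\au}^2}\simeq\sigma\|q\|^2.
\end{equation}
This follows from the surjectivity of the divergence and from
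\begin{equation}\label{korn}
\|\bv\|_{H^1}^2+\beta^{-1}\|\dive\bv\|^2\lesssim\|\bv\|_{\au}^2\lesssim\beta^{-1}\|\bv\|_{H^1}^2.
\end{equation}
The operator $\cA=\sigma E^{-1}A$ is self-adjoint for the equivalent inner product $\sigma^{-1}(E\cdot,\cdot)$. It has a compact inverse and spectrum in $[c,\infty)$. So for $g\in L^2_tL^2$ and $y_0\in Q$ the problem
\begin{equation}\label{par}
E\dot y+\delta Ay=g,\qquad y(0)=y_0,
\end{equation}
has a unique solution $y=S(g,y_0)\in H^1_tL^2\cap L^2_tQ^2\cap C([0,T];Q)$. Testing with $y$ and using $\sigma+\delta\ge\nu_0$ and Poincar\'e's inequality, we get
\begin{equation}\label{stab}
\|y\|_T+\delta^{1/2}\|y\|_{L^2_tH^1}\lesssim\|g\|_T+\|y_0\|.
\end{equation}
We write $Sg=S(g,0)$. Its adjoint $S^*$ is obtained by the time reversal $t\mapsto T-t$.

With $\bF_0(t)=\int_0^t\ff$, the weak solution of \eqref{biot} is
\begin{equation}\label{state}
p=S(-m-Z^*\ff,p_0),\qquad\bu=\bu_0+G\bF_0+Z(p-p_0).
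\end{equation}
The reduced cost is a strongly convex quadratic functional with gradient $\gamma m+r$, where
\begin{equation}\label{adj}
r=-S^*\psi,\qquad\psi=\alpha_p(p-p_C)+\alpha_uZ^*(\bu-\bu_C).
\end{equation}
This $r$ is the adjoint pressure of \cite{KLS}. The unique optimal control is characterized by
\begin{equation}\label{proj}
m=\cP(-r/\gamma),\qquad\cP(x)=\max\{m_a,\min\{x,m_b\}\}.
\end{equation}

\subsection{A priori estimates}
The first lemma shows that the nonlocal part $E-\sigma$ of $E$ gains one weighted derivative. It rests on the classical fact that $(2\mu+\lambda)\dive\bu-\alpha p$ is harmonic in the absence of body forces; see \cite{RC}. Replacing a function by a better one with the same harmonic moments is a device in the spirit of \cite{Bell}.

\begin{lemma}\label{lem:el}
Let $B=X$ or $B=H^a$ with $0\le a\le s$. Then
\begin{gather}
\|\nabla G\bF\|_B+\beta^{-1}\|Z^*\bF\|_B\lesssim\|\bF\|,\label{el1}\\
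\beta^{-1}\|\nabla Zq\|_B+\sigma^{-1}\|Eq\|_B+\sigma\|E^{-1}q\|_B\lesssim\|q\|_B,\label{el2}\\
\|(E-\sigma)q\|_X\lesssim\sigma\|q\|_Y.\label{el3}
\end{gather}
\end{lemma}

\begin{proof}
We first show that the solution of \eqref{mixed} satisfies, uniformly in $\xi$,
\begin{equation}\label{shift}
\|\nabla\bv\|_B+\|\pi\|_B\lesssim\|\bF\|+\|g\|_B.
\end{equation}
For $a\in\{0,s\}$, the triples $(\bv,\pi,\bF)\in(\bV\cap H^{1+a})\times H^a\times L^2$ that satisfy the first equation of \eqref{mixed} form a Banach space independent of $\xi$. The map to $(\bF,g)\in L^2\times H^a$ is an isomorphism that is norm continuous in $\xi\in[0,1]$. So its inverse is norm continuous, and hence uniformly bounded. Interpolation gives \eqref{shift} for $0\le a\le s$.

If $g\in X$, the case $a=\theta$ and \eqref{emb} bound $\nabla\bv$ and $\pi$ in $Y$. With $\varphi=2\mu\dive\bv+\pi$ we have, in distributions,
\begin{gather*}
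\mu\Delta\bv+\nabla(\mu\dive\bv+\pi)=-\bF,\qquad\Delta\varphi=-\dive\bF,\\
(1-\xi+2\mu\xi)\dive\bv=g+\xi\varphi.
\end{gather*}
By \eqref{cacc} and the second identity, $\varphi$ is bounded in $X$. By the third, so are $\dive\bv$ and $\pi$. The first then bounds $\|\zeta\Delta\bv\|$, and \eqref{cacc} applied to the entries of $\nabla\bv$ completes \eqref{shift}.

For $\xi=\beta$ and $g=\alpha\beta q$, the solution is $\bv=G\bF+Zq$, $\pi=\lambda\dive\bv-\alpha q$. This gives \eqref{el1} and the bounds for $Z$ and $E$. To invert $E$, put $\varpi=\alpha^2+s_0(1+\lambda)\simeq\sigma/\beta$ and solve \eqref{mixed} with $\xi=s_0/\varpi$, $\bF=0$, $g=\alpha q/\varpi$. Then $q'=(\lambda\dive\bv-\pi)/\alpha$ satisfies $Zq'=\bv$ and $Eq'=q$. By \eqref{shift}, $\|q'\|_B\lesssim(\beta\varpi)^{-1}\|q\|_B$, which proves \eqref{el2}.

For $\bv=Zq$ we have $(E-\sigma)q=\alpha\varphi/(2\mu+\lambda)$, so the range of $E-\sigma$ consists of harmonic functions. Let $\Phi_t$ be a radial mollifier of radius $t$, and set
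\[
\mathcal Jq(x)=\int_\Omega\Phi_{\rho(x')/2}(x-x')\,q(x')\,dx'.
\]
On the support of the kernel, $\rho(x)\simeq\rho(x')$. The kernel and $\rho(x)$ times its $x$-gradient are $O(\rho(x)^{-d})$. Schur's test therefore gives $\|\mathcal Jq\|_X\lesssim\|q\|_Y$. By the mean value property, $q-\mathcal Jq$ is orthogonal to all harmonic functions in $L^2(\Omega)$. Since $E-\sigma$ is self-adjoint, $(E-\sigma)q=(E-\sigma)\mathcal Jq$. Now \eqref{el3} follows from \eqref{el2} with $B=X$.
\end{proof}

We treat \eqref{par} by the Laplace transform, a standard tool for parabolic problems \cite{Tho}. Pairings are extended bilinearly to complex functions. For $\operatorname{Re}z=1$ put
\[
\nu=\sigma|z|+\delta\ge\nu_0,\qquad\ell=(\delta/\nu)^{1/2}\le1,\qquad\tn q=\|q\|+\ell\|\nabla q\|.
\]
Let $L=zE+\delta A$ and $L_0=z\sigma+\delta A$. Let $L_D$ be the operator $z\sigma-\delta\dive\kappa_0\nabla$ on $H^1_0(\Omega)$. We have $|zx_1+x_2|\simeq|z|x_1+x_2$ for $x_1,x_2\ge0$. With Poincar\'e's inequality this gives
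\begin{equation}\label{coer}
|\langle Lq,\phi\rangle|\lesssim\nu\tn q\,\tn\phi,\qquad|\langle Lq,\bar q\rangle|\gtrsim\nu\tn q^2,
\end{equation}
and the same for $L_0$ and $L_D$.

\begin{lemma}\label{lem:res}
Let $y=L^{-1}g$. Whenever the right-hand sides are finite,
\begin{align}
|y|_{a'}&\lesssim\nu^{-1}\ell^{a-a'}|\sigma E^{-1}g|_a\qquad(0\le a\le a'\le2),\label{res1}\\
\|y\|_Y+\ell\|\nabla y\|_Y&\lesssim\nu^{-1}\|g\|_Y.\label{res2}
\end{align}
If $g\in X$, then also
\begin{equation}\label{res3}
\tn{Dy-L_D^{-1}Dg}\lesssim\nu^{-1}\|g\|_Y,\qquad\|y\|_X+\ell\|\nabla y\|_X\lesssim\nu^{-1}\|g\|_X.
\end{equation}
\end{lemma}

\begin{proof}
Since $\|\cA q\|\simeq\|Aq\|$, interpolation gives $\|\cA^{a/2}q\|\simeq|q|_a$ for $0\le a\le2$. We have $L^{-1}=(z\sigma+\delta\cA)^{-1}\sigma E^{-1}$, and $|z\sigma+\delta x|\gtrsim\nu(1+\ell^2x)$ for $x$ in the spectrum of $\cA$. This proves \eqref{res1}. We will use it together with
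\begin{equation}\label{Einv}
|\sigma E^{-1}g|_0\lesssim\|g\|,\qquad|\sigma E^{-1}g|_\theta\lesssim\|g\|_X,
\end{equation}
which follow from \eqref{el2} and \eqref{emb}.

If $\delta\ge\sigma|z|$, then $\ell\simeq1$, and \eqref{res2} follows from \eqref{res1} with $a=0$, $a'=1+\theta$. Otherwise $\nu\simeq\sigma|z|$. Put $\cN=\nu^{-1}\|g\|_Y$, $y_1=L_0^{-1}g$ and $w=(\rho+\Lambda\ell)^{-\theta}$, so that $|\nabla w|\le w/(\Lambda\ell)$. Testing with $w^2\bar y_1$ gives
\[
\|wy_1\|^2+\ell^2\|w\nabla y_1\|^2\lesssim\cN\|wy_1\|+\Lambda^{-1}\ell\|w\nabla y_1\|\,\|wy_1\|.
\]
Fix $\Lambda$ large enough to absorb the last term. Using the equation for $y_1$ once more, we obtain
\begin{equation}\label{wy}
\|wy_1\|+\ell\|w\nabla y_1\|+\ell^2\|wAy_1\|\lesssim\cN.
\end{equation}
Choose a smooth $\chi$ with $\chi=1$ for $\rho\le\ell$, $\chi=0$ for $\rho\ge2\ell$, and $|\nabla^l\chi|\lesssim\ell^{-l}$. By interior regularity, $(1-\chi)y_1$ is a compactly supported $H^2$ function, so $\chi y_1\in Q^2$. On the support of $\chi$ we have $w\simeq\ell^{-\theta}$. Hence \eqref{wy} gives $|\chi y_1|_0+\ell^2|\chi y_1|_2\lesssim\ell^\theta\cN$, and by interpolation
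\[
|\chi y_1|_\theta+\ell|\chi y_1|_{1+\theta}\lesssim\cN.
\]
Use this and \eqref{emb} on $\{\rho<\ell\}$, and \eqref{wy} on $\{\rho\ge\ell\}$, where $w\simeq\rho^{-\theta}$. This proves \eqref{res2} with $y_1$ in place of $y$. The remainder is $y-y_1=-L^{-1}z(E-\sigma)y_1$, and $\|z(E-\sigma)y_1\|_X\lesssim\|g\|_Y$ by \eqref{el3}. It satisfies the same bound by \eqref{res1} with $a=\theta$, $a'\in\{\theta,1+\theta\}$, together with \eqref{Einv} and \eqref{emb}.

Now let $g\in X$. Then $L_0y=g+g_1$, where $g_1=-z(E-\sigma)y$ satisfies $\|g_1\|_X\lesssim\|g\|_Y$ by \eqref{el3} and \eqref{res2}. For $y'=\partial_iy\in H^1_{\rm loc}$ we have $\zeta_jy'\in H^1_0$ and
\[
L_D(\zeta_jy')-\zeta_j\partial_ig=\zeta_j\partial_ig_1-2\delta\dive(y'\kappa_0\nabla\zeta_j)+\delta y'\dive(\kappa_0\nabla\zeta_j).
\]
Apply the right-hand side to $\phi\in H^1_0$. By Hardy's inequality $\|\phi/\rho\|\lesssim\|\nabla\phi\|$, the identity $\delta=\nu\ell^2$ and \eqref{res2}, the result is at most
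\[
C\|g_1\|_X\|\phi\|+C\delta\|\nabla y\|_Y\|\nabla\phi\|\lesssim\|g\|_Y\tn\phi.
\]
Using \eqref{coer} and letting $j\to\infty$, we obtain the first bound in \eqref{res3}. It implies $\tn{Dy}\lesssim\nu^{-1}\|g\|_X$. The second bound follows from this, \eqref{res2}, and $\zeta\nabla y'=\nabla(\zeta y')-y'\nabla\zeta$.
\end{proof}

Extend $g$ by zero for $t>T$. The Laplace transform of the solution of \eqref{par} is $L^{-1}(\hat g+Ey_0)$. We have $\|Ey_0\|_X\lesssim\sigma\|y_0\|_{H^1}$, and $\sigma/\nu\le|z|^{-1}$ is square integrable on $\operatorname{Re}z=1$. Plancherel's theorem on this line gives, for $g\in L^2_tX$,
\begin{equation}\label{commx}
\|S(g,y_0)\|_{L^2_tY}+\|DS(g,y_0)-S_DDg\|_T\lesssim\|g\|_{L^2_tY}+\|y_0\|_{H^1}.
\end{equation}
Here $S_D$ is the solution operator with symbol $L_D^{-1}$, and $\|S_Dg\|_T\lesssim\|g\|_T$. By time reversal, \eqref{commx} with $y_0=0$ also holds for $S^*$ and $S_D^*$.

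For the time direction, put $\varrho(t)=\min\{t,T-t\}$, $\omega=\varrho(\varrho+\sigma)^{-1/2}$, $D_t=\omega\partial_t$, and
\[
[y]=\|y\|_{L^\infty_tL^2}+\|(\varrho+\sigma)^{1/2}\dot y\|_T.
\]
Note that $\omega(0)=\omega(T)=0$, $|\dot\omega|\le\sigma^{-1/2}$ and $\varrho+\sigma\simeq\omega^2+\sigma$.

\begin{lemma}\label{lem:time}
Let $y=S(g+\sigma g_1,y_0)$ with $g\in H^1_tL^2$, $g_1\in L^2_tL^2$, $y_0\in Q$. Put $\cN=\|g\|_{L^\infty_tL^2}+\|g_1\|_T+\|y_0\|_{H^1}$. Then, uniformly in $\Lambda\ge1$,
\begin{align}
\|y\|_{L^\infty_tL^2}+\delta^{1/2}\|y\|_{L^\infty_tH^1}&\lesssim\cN,\label{t1}\\
\sigma^{1/2}\|\dot y\|_T+\|D_ty-SD_tg\|_T&\lesssim\Lambda^{1/2}\cN+\Lambda^{-1/2}\|D_ty\|_T,\label{t2}\\
{[y]}&\lesssim\cN+\|D_tg\|_T.\label{t3}
\end{align}
\end{lemma}

\begin{proof}
Let $e(t)=a_p(y(t),y(t))$. Square both sides of the equation in the inner product $(E^{-1}\cdot,\cdot)$. The cross term on the left is $\dot e$, so \eqref{Ecoer} gives
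\begin{equation}\label{ode}
c\sigma\|\dot y\|^2+\dot e+c\frac\delta\sigma e\le C\bigl(\sigma^{-1}\|g\|^2+\sigma\|g_1\|^2\bigr).
\end{equation}
By Gronwall's lemma, $e\lesssim(1+\min\{\sigma^{-1},\delta^{-1}\})\cN^2\lesssim\cN^2$. Integrating \eqref{ode} over an interval $I$ then gives
\begin{equation}\label{loc}
\sigma\int_I\|\dot y\|^2\,dt\lesssim(1+|I|/\sigma)\cN^2.
\end{equation}
The $L^\infty_tL^2$ bound follows from the bound on $e$ if $\delta\ge\nu_0/2$, and from \eqref{loc} if $\sigma\ge\nu_0/2$. This proves \eqref{t1}.

To bound $\sigma^{1/2}\|\dot y\|_T$, use \eqref{loc} on $\{\varrho\le\Lambda\sigma\}$ and $\omega^2\ge\Lambda\sigma/2$ elsewhere. For the commutator, write $y=y_1+y_2$ with $y_2=S(\sigma g_1)$. Inequality \eqref{ode} for $y_2$ gives $\|\dot y_2\|_T\lesssim\|g_1\|_T$. Differentiating the equation for $y_1$ in each eigenspace of $\cA$, and using $\omega(0)=0$, we find
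\[
D_ty_1-SD_tg=S(\dot\omega E\dot y_1).
\]
By \eqref{stab}, its norm is at most $C\sigma^{1/2}\|\dot y_1\|_T\lesssim\sigma^{1/2}\|\dot y\|_T+\cN$. This proves \eqref{t2}. For \eqref{t3}, fix $\Lambda$ large and absorb $\|D_ty\|_T$, which is finite.
\end{proof}

\subsection{Regularity of the optimal control}
From now on, $m$ is the optimal control, and $\bu,p,r,\psi$ are given by \eqref{state} and \eqref{adj}.

\begin{theorem}\label{thm:reg}
Under \eqref{range}, \eqref{data} and Assumption~\ref{ass},
\[
\|m\|_{L^2_tX}+\|p\|_{L^2_tX}+\|\psi\|_{L^2_tX}+[m]+[p]\lesssim1.
\]
\end{theorem}

\begin{proof}
For each fixed set of parameters, $p$ and $r$ lie in $H^1((0,T)\times\Omega)$. By \eqref{proj} so does $m$, and all the norms above are finite. For any first derivative $\partial$, the chain rule gives $\partial m=-\gamma^{-1}\mathbf 1_{\{m_a<m<m_b\}}\partial r$. Therefore
\begin{equation}\label{mono}
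\gamma\|Dm\|_T^2=-(Dm,Dr)_T,\qquad\gamma\|D_tm\|_T^2=-(D_tm,D_tr)_T.
\end{equation}
The box constraints bound $m$ in $L^\infty_tY$. By \eqref{stab}, \eqref{state} and Lemma~\ref{lem:el}, $\|\bu\|_T\lesssim1$, and both $\sigma^{-1}Z^*\ff$ and $\sigma^{-1}Z^*(\bu-\bu_C)$ are bounded in $L^2_tX$. By \eqref{commx}, $p$ and $\psi$ are bounded in $L^2_tY$.

In what follows, $O(\cdot)$ refers to $\|\cdot\|_T$. Applying \eqref{commx} to the state and to the adjoint gives
\[
Dp=-S_DDm+O(1),\qquad Dr=-S_D^*D\psi+O(1)=\alpha_pS_D^*S_DDm+O(1).
\]
By \eqref{mono}, $\gamma\|Dm\|_T^2+\alpha_p\|S_DDm\|_T^2\lesssim\|Dm\|_T$. This bounds $Dm$, and then $Dp$ and $D\psi$.

Next let $x=\|D_tm\|_T$. Apply Lemma~\ref{lem:time} to the state with $g=-m$. Then apply it to the time-reversed adjoint with $g=-\alpha_p(p-p_C)$. In both cases $\sigma g_1$ is the term containing $Z^*$, and $\cN\lesssim1$. We obtain $[p]+[r]\lesssim1+x$ from \eqref{t3}, and then
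\[
D_tr=\alpha_pS^*SD_tm+O(\Lambda^{1/2}+\Lambda^{-1/2}x)
\]
from \eqref{t2}. By \eqref{mono}, $x\lesssim\Lambda^{1/2}+\Lambda^{-1/2}x$, so $x\lesssim1$ for large $\Lambda$. Hence $[p]+[r]\lesssim1$, and $[m]\lesssim1$ by \eqref{proj}.
\end{proof}

\section{Discrete formulation}\label{sec:disc}
We recall the scheme of \cite{KLS}, allowing variable time steps.

\subsection{Spatial and space-time discretizations}
Let $\mathcal T_h$ be a conforming shape-regular simplicial mesh that resolves the boundary partitions. It has $n$ elements $K$ of diameters $h_K$, and $h=\max h_K$. Let $\bV_h\subset\bV$ and $Q_h\subset Q$ be spaces of piecewise polynomials of bounded degree that contain the piecewise linear functions of $\bV$ and $Q$. As in \cite{KLS}, we require
\begin{equation}\label{infsup}
\sup_{\bv\in\bV_h}\frac{(q,\dive\bv)}{\|\bv\|_{H^1}}\ge c\|q\|\qquad\forall q\in Q_h.
\end{equation}
The MINI and Taylor--Hood pairs are the usual examples. The discrete initial values are $(U^0,P^0)\in\bV_h\times Q_h$. From now on, constants may also depend on the shape regularity, the polynomial degree, the constant in \eqref{infsup}, and an upper bound for $\|U^0\|_{H^1}+\|P^0\|_{H^1}$.

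Let $0=t_0<\dots<t_N=T$, $I_k=(t_k,t_{k+1}]$, $\tau_k=|I_k|$ and $d_k=\inf_{I_k}\varrho$. Put $\Pi_\tau y=y(t_{k+1})$ on $I_k$. We measure the grids by
\begin{equation}\label{eta}
\begin{gathered}
\eta_h=\max_K\frac{h_K}{(h_K+\dist(K,\partial\Omega))^{1-\theta}},\qquad
\eta_\tau=\max_k\frac{\tau_k}{(\sigma+\tau_k+d_k)^{1/2}},\\
\cE_h=\min\{\eta_h,\ \delta^{\theta/2-s}h^{2s}\}.
\end{gathered}
\end{equation}
Then $h\lesssim\eta_h\le h^\theta$ and $\max_k\tau_k\lesssim\eta_\tau$.

\begin{lemma}\label{lem:int}
There is a linear map $\cI_h:L^2(\Omega)\to Q_h$ such that, for $q\in Q$,
\begin{align*}
\|q-\cI_hq\|&\lesssim\min\{\eta_h\|q\|_X,\ h^s|q|_s\},\\
\|\nabla(q-\cI_hq)\|&\lesssim\min\{\eta_h\|\nabla q\|_X,\ h^s\|q\|_{H^{1+s}}\}.
\end{align*}
The second bound also holds for an analogous map from $\bV$ to $\bV_h$. Moreover, $\|y-\Pi_\tau y\|_T\lesssim\eta_\tau[y]$ for $y\in H^1_tL^2$.
\end{lemma}

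\begin{proof}
Let $\cI_hq$ be piecewise linear and vanish at the vertices on $\overline{\Gamma_p}$. At any other vertex, let it take the value of the local $L^2$ projection of $q$ onto linear polynomials on one adjacent element. This is an $L^2$-stable projection. Let $\omega_K$ be the patch of elements touching $K$. The usual arguments \cite{Cle,SZ} give
\[
\|q-\cI_hq\|_{L^2(K)}+h_K\|\nabla(q-\cI_hq)\|_{L^2(K)}\lesssim h_K^l\|\nabla^lq\|_{L^2(\omega_K)}
\]
for $l=1$, and also for $l=2$ if $\omega_K$ does not touch $\partial\Omega$. The first term is also bounded by $C\|q\|_{L^2(\omega_K)}$.

If $\omega_K$ touches $\partial\Omega$, then $\rho^\theta\lesssim h_K^\theta\lesssim\eta_h$ on $\omega_K$, and we use local $L^2$ and $H^1$ stability. Otherwise $h_K\lesssim\eta_h\zeta$ on $\omega_K$, and we use the cases $l=1$ and $l=2$. Summing gives the bounds with $\eta_h$. The bound $h^s|q|_s$ follows by interpolation between $L^2$ and $Q$. As an $H^1$-stable projection, $\cI_h$ inherits the $O(h^s)$ gradient error of the Scott--Zhang interpolant.

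If $\tau_k\le\sigma+d_k$, then $\tau_k^2\le2\eta_\tau^2(\varrho+\sigma)$ on $I_k$, and we use Poincar\'e's inequality on $I_k$. The remaining intervals satisfy $d_k<\tau_k\le2\eta_\tau^2$, so their total length is at most $8\eta_\tau^2$. On them we use the $L^\infty_tL^2$ norm.
\end{proof}

\subsection{Finite element approximation}
For a control $\tilde m$, the discrete state equals $(U^{k+1},P^{k+1})\in\bV_h\times Q_h$ on $I_k$, where
\begin{equation}\label{scheme}
\begin{aligned}
\au(U^{k+1}-U^k,\bv)+b(P^{k+1}-P^k,\bv)&=\textstyle\int_{I_k}(\ff,\bv)\,dt,\\
b(q,U^{k+1}-U^k)-s_0(P^{k+1}-P^k,q)-\tau_ka_p(P^{k+1},q)&=\textstyle\int_{I_k}(\tilde m,q)\,dt
\end{aligned}
\end{equation}
for all $(\bv,q)\in\bV_h\times Q_h$. The discrete optimal control $M$ minimizes $J(U(\tilde m),P(\tilde m),\tilde m)$ over $\Mad$. This is the variational discretization of \cite{Hin}.

Define $G_h$, $Z_h$, $E_h$ like $G$, $Z$, $E$, with $\bV_h$ in place of $\bV$. By \eqref{korn}, $G_h$ and $Z_h$ are uniformly bounded from $L^2$ to $H^1$. As in \eqref{Ecoer}, $\|E_hq\|\lesssim\sigma\|q\|$ on $L^2(\Omega)$, and $(E_hq,q)\simeq\sigma\|q\|^2$ on $Q_h$ by \eqref{infsup}. Let $S_{hk}(g,y^0)$ equal $y^{k+1}\in Q_h$ on $I_k$, where
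\[
(E_h(y^{k+1}-y^k),q)+\tau_ka_p(y^{k+1},q)=\int_{I_k}(g,q)\,dt\qquad\forall q\in Q_h.
\]
Testing with $y^{k+1}$ shows that $S_{hk}$ satisfies \eqref{stab}. By summation by parts, the adjoint $S_{hk}^*$ of $S_{hk}=S_{hk}(\cdot,0)$ is the same scheme after time reversal, which leaves $\eta_\tau$ unchanged. Eliminating $U$ from \eqref{scheme} gives
\begin{equation}\label{dstate}
\begin{aligned}
P(\tilde m)&=S_{hk}(-\tilde m-Z_h^*\ff,P^0),\\
U(\tilde m)&=U^0+G_h\Pi_\tau\bF_0+Z_h(P(\tilde m)-P^0).
\end{aligned}
\end{equation}
The discrete reduced gradient is $\gamma\tilde m+R(\tilde m)$, where
\begin{equation}\label{dadj}
R(\tilde m)=-S_{hk}^*\bigl(\alpha_p(P(\tilde m)-p_C)+\alpha_uZ_h^*(U(\tilde m)-\bu_C)\bigr).
\end{equation}
By strong convexity, $M$ exists and is unique, and $M=\cP(-R(M)/\gamma)$. We write $U,P,R$ for the values at $M$.

\section{A priori error analysis}\label{sec:err}
We first estimate the error for a given right-hand side, and then insert the bounds of Theorem~\ref{thm:reg}.

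\subsection{Analysis of the auxiliary forward equation}
C\'ea's lemma, \eqref{korn}, and Lemmas~\ref{lem:el} and~\ref{lem:int} give
\begin{equation}\label{cea}
\begin{aligned}
\|(G-G_h)\bF\|_{\au}&\lesssim\beta^{-1/2}\min\{\eta_h,h^s\}\|\bF\|,\\
\|(Z-Z_h)q\|_{\au}&\lesssim\beta^{1/2}\min\{\|q\|,\ \eta_h\|q\|_X,\ h^s\|q\|_{H^s}\}.
\end{aligned}
\end{equation}
The first bound reflects volumetric locking, and the second will compensate for it. By Galerkin orthogonality,
\begin{equation}\label{orth}
((E-E_h)q,\phi)=\au((Z-Z_h)q,(Z-Z_h)\phi).
\end{equation}
Likewise $(\bF,\bw)=\au((G-G_h)\bF,\bw)$ if $\bw$ is $\au$-orthogonal to $\bV_h$. Hence
\begin{align}
\|(G-G_h)\bF\|&\lesssim\beta^{-1}\min\{\eta_h,h^s\}^2\|\bF\|\lesssim\beta^{-1}\cE_h\|\bF\|,\label{GL2}\\
\|(Z-Z_h)q\|&\lesssim\min\{\eta_h\|q\|,\ h^{2s}\|q\|_{H^s}\}\lesssim\cE_h\bigl(\|q\|+\delta^{1/2}\|q\|_{H^1}\bigr).\label{ZL2}
\end{align}
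The last step uses interpolation and $\delta^{-s/2}\le\delta^{\theta/2-s}$. Combine \eqref{ZL2} with \eqref{stab} for $S_{hk}^*$ and $S_{hk}$, and take adjoints. This gives
\begin{equation}\label{Zdual}
\|S_{hk}(Z^*-Z_h^*)\bF\|_T+\|S_{hk}^*(Z^*-Z_h^*)\bF\|_T\lesssim\cE_h\|\bF\|_T.
\end{equation}

\begin{lemma}\label{lem:fwd}
Let $g\in H^1_tL^2$, $g_1\in L^2_tL^2$, $y_0\in Q$ and $y^0\in Q_h$. Put $g_*=g+\sigma g_1$, and suppose that
\[
\|g_*\|_{L^2_tX}+[g]+\|g_1\|_T+\|y_0\|_{H^1}+\|y^0\|_{H^1}\lesssim1.
\]
Then
\[
\|S(g_*,y_0)-S_{hk}(g_*,y^0)\|_T\lesssim\cE_h+\eta_\tau+\|y_0-y^0\|.
\]
\end{lemma}

\begin{proof}
\textit{Step 1: the resolvent error.} The form of $L_h=zE_h+\delta A$ satisfies the first bound in \eqref{coer} on $Q$ and the second on $Q_h$. Let $L_h^{-1}$ denote its Galerkin solution operator in $Q_h$. For $\phi\in L^2(\Omega)$ let $v=L^{-1}\phi$ and $v_h=L_h^{-1}\phi$. Then
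\[
\langle L_h(v_h-\cI_hv),q\rangle=\langle L_h(v-\cI_hv),q\rangle+z((E-E_h)v,q)\qquad\forall q\in Q_h,
\]
so $\tn{v-v_h}\lesssim\tn{v-\cI_hv}+\sigma^{-1}\|(E-E_h)v\|$. Put $\mathsf n(v)=|v|_s+\ell|v|_{1+s}$. By Lemma~\ref{lem:int}, \eqref{cea}, \eqref{orth} and \eqref{res3},
\begin{gather}
\tn{v-v_h}\lesssim\eta_h\nu^{-1}\|\phi\|_X,\label{s1}\\
\tn{v-v_h}+\beta^{-1/2}\|(Z-Z_h)v_h\|_{\au}\lesssim h^s\mathsf n(v).\label{s2}
\end{gather}
For the last term on the left we wrote $v_h=v-(v-v_h)$. Let $v',v_h'$ correspond in the same way to $\phi'$ with $\|\phi'\|=1$. Then $\mathsf n(v')\lesssim\nu^{-1}\ell^{-s}$ by \eqref{res1}. By symmetry,
\[
(v-v_h,\phi')=\langle L(v-v_h),v'-v_h'\rangle-z((E-E_h)v_h,v_h').
\]
Thus \eqref{coer}, \eqref{orth} and \eqref{s2} give
\begin{equation}\label{s3}
\|v-v_h\|\lesssim h^{2s}\ell^{-s}\mathsf n(v).
\end{equation}
By \eqref{res1} and \eqref{Einv}, $\mathsf n(v)\lesssim\nu^{-1}\ell^{\theta-s}\|\phi\|_X$. Also $\nu^{-1}\ell^{\theta-2s}=\delta^{\theta/2-s}\nu^{s-\theta/2-1}\lesssim\delta^{\theta/2-s}$. Together with \eqref{s1}, this shows
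\begin{equation}\label{s4}
\|(L^{-1}-L_h^{-1})\phi\|\lesssim\cE_h\|\phi\|_X.
\end{equation}

\textit{Step 2: the spatial error.} Let $y=S(g_*,y_0)$. Let $y_h(t)\in Q_h$ solve
\[
(E_h\dot y_h,q)+a_p(y_h,q)=(g_*,q)\quad\forall q\in Q_h,\qquad y_h(0)=y^0.
\]
The Laplace transform of $y-y_h$ is
\[
(L^{-1}-L_h^{-1})\hat g_*+(L^{-1}-L_h^{-1})Ey_0+L_h^{-1}(E-E_h)y_0+L_h^{-1}E_h(y_0-y^0).
\]
The first term is covered by \eqref{s4}, and the norm of the last is at most $C|z|^{-1}\|y_0-y^0\|$. The norms of the two middle terms are at most
\begin{equation}\label{s5}
C\sigma\nu^{-1}\min\{\eta_h,\ h^{2s}\ell^{-s}\}.
\end{equation}
For the second term, use \eqref{s1}, \eqref{s3} and $\mathsf n(L^{-1}Ey_0)\lesssim\sigma\nu^{-1}|y_0|_s$, which is \eqref{res1} with $a=s$. The pairing of the third term with $\phi'$ is $((E-E_h)y_0,v_h')$. We estimate it by \eqref{orth} and \eqref{cea}, using either $\|v_h'\|\lesssim\nu^{-1}$ or \eqref{s2}.

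Since $\nu\ge\sigma|z|$ and $\sigma\lesssim1$, the quantity \eqref{s5} is at most $C\cE_h|z|^{s/2-1}$. This is square integrable on $\operatorname{Re}z=1$ because $s<1$. By Plancherel's theorem,
\[
\|y-y_h\|_T\lesssim\cE_h+\|y_0-y^0\|.
\]

\textit{Step 3: the temporal error.} We use a variant of the $L^2$ argument in \cite{MV}. The values $e^{k+1}$ of $e=S_{hk}(g_*,y^0)-\Pi_\tau y_h$ on $I_k$ satisfy, with $e^0=0$,
\[
(E_h(e^{k+1}-e^k),q)+\tau_ka_p(e^{k+1},q)=\int_{I_k}a_p(y_h-\Pi_\tau y_h,q)\,dt.
\]
Define $q^k\in Q_h$ by $a_p(q^k,\cdot)=(E_he^k,\cdot)$ on $Q_h$. Take $q=q^{k+1}$ and sum over $k$. The first terms add up to $\sum_ka_p(q^{k+1}-q^k,q^{k+1})\ge0$. Hence
\[
(E_he,e)_T\le(E_he,y_h-\Pi_\tau y_h)_T,
\]
and so $\|e\|_T\lesssim\|y_h-\Pi_\tau y_h\|_T\lesssim\eta_\tau[y_h]$. The proof of Lemma~\ref{lem:time} uses only symmetry, \eqref{Ecoer} and Poincar\'e's inequality. It therefore applies in $Q_h$, with $E_h$, the Galerkin version of $A$, and the $L^2$ projections of $g,g_1$. This gives $[y_h]\lesssim1$ and completes the proof.
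\end{proof}

\subsection{Estimates for the variational discretization of the control}
We use the standard perturbation inequality of \cite{Hin}, as in \cite{KLS}. Let $m_1,m_2$ minimize differentiable functionals $j_1,j_2$ over $\Mad$, with $j_2$ being $\gamma$-strongly convex. The two variational inequalities give $\gamma\|m_1-m_2\|_T^2\le(j_2'(m_1)-j_1'(m_1),m_1-m_2)_T$. Thus
\begin{equation}\label{pert}
\gamma\|m_1-m_2\|_T\le\|j_1'(m_1)-j_2'(m_1)\|_T.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that \eqref{range}, \eqref{data}, \eqref{infsup} and Assumption~\ref{ass} hold, and let $0<\theta\le s$, $\theta<1/2$. With $\eta_h,\eta_\tau$ from \eqref{eta}, put
\[
\cE=\min\{\eta_h,\ \delta^{\theta/2-s}h^{2s}\}+\eta_\tau+\|\bu_0-U^0\|+\|p_0-P^0\|.
\]
Then
\[
\|m-M\|_T+\|p-P\|_T+\|r-R\|_T\le C\,\cE.
\]
The displacement satisfies
\begin{align*}
\|\bu-U\|_T&\le C\bigl(\cE+\lambda\min\{\eta_h,h^s\}^2\bigr),\\
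\|\bu-U\|_{L^2_tH^1}&\le C\bigl(\cE+\|\bu_0-U^0\|_{H^1}+(1+\lambda)^{1/2}\min\{\eta_h,\delta^{-s/2}h^s\}\bigr).
\end{align*}
The constant $C$ is independent of $\lambda$, $s_0$, $\delta$, the mesh sizes and the time grid.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:reg} and \eqref{el1}, Lemma~\ref{lem:fwd} applies with $g=-m$ and $\sigma g_1=-Z^*\ff$. In view of \eqref{dstate} and \eqref{Zdual}, it gives
\[
\|p-P(m)\|_T\lesssim\cE.
\]
By \eqref{state} and \eqref{dstate},
\begin{equation}\label{usplit}
\begin{aligned}
\bu-U(m)={}&(G-G_h)\bF_0+(Z-Z_h)(p-p_0)+(\bu_0-U^0)\\
&+G_h(\bF_0-\Pi_\tau\bF_0)+Z_h\bigl(p-P(m)-p_0+P^0\bigr).
\end{aligned}
\end{equation}
The first term is estimated by \eqref{GL2}. The others are $O(\cE)$ in $\|\cdot\|_T$, by \eqref{ZL2}, \eqref{stab} and $\|\bF_0-\Pi_\tau\bF_0\|_T\lesssim\eta_\tau\|\ff\|_T$. This proves the first displacement bound for $U(m)$. In particular $\|\bu-U(m)\|_T\lesssim\beta^{-1}\cE$, so \eqref{el1} gives
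\[
\|Z^*(\bu-U(m))\|_T\lesssim\cE.
\]
In $L^2_tH^1$, we estimate the first two terms of \eqref{usplit} by \eqref{cea}, using $\|p\|_{L^2_tX}\lesssim1$ and $\|p\|_{L^2_tH^s}\lesssim\delta^{-s/2}$. This proves the second displacement bound for $U(m)$.

By \eqref{adj} and \eqref{dadj},
\begin{align*}
r-R(m)={}&(S_{hk}^*-S^*)\psi+S_{hk}^*\bigl(\alpha_p(P(m)-p)+\alpha_uZ^*(U(m)-\bu)\bigr)\\
&+\alpha_uS_{hk}^*(Z_h^*-Z^*)(U(m)-\bu_C).
\end{align*}
The first term is $O(\cE)$ by Theorem~\ref{thm:reg} and the time-reversed Lemma~\ref{lem:fwd} with $g=\alpha_p(p-p_C)$. The second is $O(\cE)$ by the estimates just proved. The third is $O(\cE)$ by \eqref{Zdual}, because $\|U(m)\|_T\lesssim1$ by \eqref{dstate}. Now \eqref{pert} gives
\[
\gamma\|m-M\|_T\le\|r-R(m)\|_T\lesssim\cE.
\]
Finally, \eqref{dstate} and \eqref{dadj} show that $P(\cdot)$ and $R(\cdot)$ are uniformly Lipschitz on $L^2_tL^2$, and so is $U(\cdot)$ with values in $L^2_tH^1$. We may therefore replace their argument $m$ by $M$.
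\end{proof}

Let $0<\eta\le1$. We call the mesh and the time grid \emph{graded} if, respectively,
\[
h_K\simeq\eta^{1/\theta}+\eta\dist(K,\partial\Omega)^{1-\theta},\qquad t_k=T\sin^2\frac{k\pi}{2N}.
\]
Neither grading depends on $\lambda,s_0,\delta$. Meshes of this type are standard for singularities along the boundary; see, for example, \cite{AB}.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $\bu_0,p_0\in H^{1+s}$, $U^0=\cI_h\bu_0$ and $P^0=\cI_hp_0$. Then $\|m-M\|_T+\|p-P\|_T+\|r-R\|_T$ is bounded by a parameter-independent constant times
\begin{enumerate}
\item[(i)] $\min\{h^\theta,\delta^{\theta/2-s}h^{2s}\}+\Delta t(\sigma+\Delta t)^{-1/2}$, for uniform time steps $\Delta t$;
\item[(ii)] $h^{2s}+N^{-1}$, for the graded time grid and $\delta\ge\nu_0$;
\item[(iii)] $n^{-\theta/(d-1)}+N^{-1}$, for a graded mesh and the graded time grid.
\end{enumerate}
\end{corollary}

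\begin{proof}
Since $\cI_h$ is a projection, $\|p_0-P^0\|\lesssim h\|\nabla(p_0-P^0)\|\lesssim h^{1+s}\lesssim\cE_h$, and likewise for $\bu_0$. This gives (i). On the graded time grid put $j=\min\{k+1,N-k\}$. Then $\tau_k\simeq j/N^2$ and $\tau_k+d_k\simeq j^2/N^2$, so $\eta_\tau\lesssim N^{-1}$. This gives (ii). On a graded mesh, $\eta_h\lesssim\eta$. Since $d(1-\theta)>1$,
\[
n\lesssim\int_\Omega(\eta^{1/\theta}+\eta\rho^{1-\theta})^{-d}\,dx\lesssim\eta^{-(d-1)/\theta},
\]
which gives (iii).
\end{proof}

\section{Examples and lower bounds}\label{sec:low}
In this section $m_a<0<m_b$, and all continuous and discrete initial values are zero. The first example lies in the range \eqref{range} with $\nu_0=1$.

\begin{theorem}\label{thm:low}
Let $\ff=0$, $\alpha_u=0$ and $\alpha_p=1$. There are a constant target $p_C$ and $c>0$ such that the following holds for all discretizations as in Section~\ref{sec:disc}.
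\begin{enumerate}
\item[(i)] If $\delta=1$, $\sigma\le T$, and exactly $j$ intervals $I_k$ meet $(T-\sigma,T)$, then
\[
\|m-M\|_T\ge c\,\sigma^{1/2}/j.
\]
\item[(ii)] If $s_0=1$, then
\[
\liminf_{\lambda\to\infty,\ \delta\to0}\|m-M\|_T\ge c\,n^{-1/(2(d-1))}.
\]
On a quasi-uniform family, the lower limit is at least a constant times $h^{1/2}$.
\end{enumerate}
\end{theorem}

For uniform steps with $\Delta t\le\sigma$ we have $j\le2\sigma/\Delta t$, so (i) matches the temporal term in Corollary~\ref{cor}(i). Taking $s_0=0$ and $\sigma=\Delta t$ gives an error of at least $c\,\Delta t^{1/2}$. For fixed $\sigma$, (i) shows that no time grid does better than $N^{-1}$. If Assumption~\ref{ass} holds for $s$ arbitrarily close to $1/2$, or for some $s\ge1/2$, then (ii) shows that the uniform spatial orders in Corollary~\ref{cor}(i) and (iii) are optimal up to an arbitrarily small loss in the exponent.

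\begin{proof}
(i) Here $r=S^*(p_C-p)$. By \eqref{t1} and the box constraints, $\|S^*p\|_{L^\infty_tL^2}\le C$ independently of $p_C$. Moreover,
\[
(S^*1)(t)=(1-e^{-(T-t)\cA/\sigma})A^{-1}1
\]
has norm at least $c$ for $t\le T-\sigma$. Fix the constant $p_C$ so large that $\|r(t)\|\ge1$ for these $t$. By \eqref{t1}, $\|r(t)\|_{H^1}\le C$. The continuous function $q\mapsto\|\cP(-q/\gamma)\|$ is positive on the $L^2$-compact set $\{\|q\|\ge1,\ \|q\|_{H^1}\le C\}$. Since $t_{N-j}\le T-\sigma$, we get $\|m(t_{N-j})\|\ge c$, whereas $m(T)=0$.

On each $I_k$, let $e$ be $m$ minus its time average. Since $M$ is constant on each $I_k$, we have $\|e\|_T\le\|m-M\|_T$. The one-dimensional Agmon and Poincar\'e inequalities give
\[
\|m(t_{k+1})-m(t_k)\|^2\le4\|e\|_{L^\infty(I_k;L^2)}^2\le12\|e\|_{L^2(I_k;L^2)}\|\dot m\|_{L^2(I_k;L^2)}.
\]
Summing over the last $j$ intervals and using the Cauchy--Schwarz inequality, we find $c^2\le12j\|e\|_T\|\dot m\|_T$. By Theorem~\ref{thm:reg}, $\|\dot m\|_T\lesssim\sigma^{-1/2}$, and (i) follows.

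(ii) Let $\cV g(t)=\int_0^tg$. For smooth compactly supported $g$,
\[
Sg-\cV g=S\bigl((1-E)g-\delta A\cV g\bigr)\to0,
\]
because $\|E-1\|\lesssim\beta$. By \eqref{stab} and density, $S\to\cV$ strongly, and likewise $S^*\to\cV^*$. By \eqref{pert}, $m$ converges to the minimizer $m^0\in\Mad$ of $\frac12\|\cV\tilde m+p_C\|_T^2+\frac\gamma2\|\tilde m\|_T^2$. This problem decouples in $x$, so $m^0$ depends on $t$ only. The formula $m^0=\cP(-\gamma^{-1}\cV^*(\cV m^0+p_C))$ shows that $m^0$ is continuous, vanishes at $T$, and is not identically zero. Hence, on some interval $I$, it takes values in a compact subset of $(m_a,m_b)\setminus\{0\}$.

Let $\mathcal T_p$ be the set of elements with a face on $\Gamma_p$. For $K\in\mathcal T_p$ and $t\in I$, we have $M(t)=\cP(q)$ on $K$, where $q$ is a polynomial that vanishes on that face. Suppose that $|M(t)-m^0(t)|<\varepsilon$ on a set $K'\subset K$ with $|K'|\ge|K|/2$. For small $\varepsilon$, $M(t)=q$ on $K'$. The Remez inequality \cite{BG} states that $\sup_K|\phi|\le C\sup_{K'}|\phi|$ for polynomials $\phi$ of bounded degree. With $\phi=q-m^0(t)$ it gives $|m^0(t)|\le C\varepsilon$, which is false for a sufficiently small fixed $\varepsilon$. Therefore, for all parameters,
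\[
\|m^0-M\|_T^2\gtrsim\sum_{K\in\mathcal T_p}h_K^d,\qquad\text{while}\qquad\sum_{K\in\mathcal T_p}h_K^{d-1}\gtrsim|\Gamma_p|.
\]
By H\"older's inequality, the first sum is at least $c\,n^{-1/(d-1)}$. On quasi-uniform meshes it is at least $ch$.
\end{proof}

The second example shows that locking reaches the control when $\sigma$ and $\delta$ both vanish.

\begin{theorem}\label{thm:nec}
Let $\Omega=(0,1)^2$, and let $\Gamma_t$ be its top side. Use the MINI element on uniform meshes of squares cut along the diagonals of slope one. Let $\alpha_u=1$, $\alpha_p=0$, $\bu_C=0$, $s_0=0$ and $\delta=\beta^2$. There are a smooth load $\ff$ and $c>0$ such that $\lim_{\lambda\to\infty}\|m-M\|_T=c$ for every such mesh and every time grid.
\end{theorem}

\begin{proof}
Let $Z_\infty q$ be the velocity in \eqref{mixed} for $\xi=0$, $\bF=0$, $g=\alpha q$. We claim that $Z_\infty^*\bw\ne0$ for some divergence-free $\bw\in C_c^\infty(\Omega)^2$. Otherwise every $\bv=Z_\infty q$ is curl-free. Take $q$ supported in a closed disc in $\Omega$, with $\int q\ne0$. Outside the disc, $v_1-iv_2$ is then holomorphic and vanishes on $\Gamma_d$, so it is zero. This contradicts $\int\dive\bv=\alpha\int q\neq0$.

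Put $\ff=-\mu\Delta\bw$. Then $G\ff=\bw$, $Z^*\ff=0$ and $\bu=t\bw-ZSm$. By the continuity in $\xi$ shown in the proof of Lemma~\ref{lem:el}, $\beta^{-1}Z\to Z_\infty$ and $\beta^{-1}E\to\alpha^2$ in operator norm. The operator $\beta S$ solves $\beta^{-1}E\dot y+\beta Ay=g$, so it is uniformly bounded. As in the previous proof, it converges strongly to $\alpha^{-2}\cV$, and the adjoints converge too. By \eqref{pert}, $m$ converges to the minimizer $m^0\in\Mad$ of
\[
\tfrac12\|t\bw-\alpha^{-2}Z_\infty\cV\tilde m\|_T^2+\tfrac\gamma2\|\tilde m\|_T^2.
\]
The gradient of this functional at zero does not vanish, so $m^0\ne0$.

Next we show that $\bV_h$ contains no nonzero divergence-free field. The divergence of a bubble has mean zero on its element, so the linear and bubble parts of such a field are both divergence-free. This forces the bubble part to vanish. If the linear part vanishes at the lower and left vertices of a square, the two triangles force both components to vanish at the upper right vertex. Induction from the clamped left and bottom sides proves the claim.

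Consequently $\|G_h\ff\|_{\au}\to0$ as $\lambda\to\infty$ on a fixed mesh. Consider \eqref{scheme} with $\tilde m=0$. Take $\bv=U^{k+1}-U^k$ and $q=P^k-P^{k+1}$, add the equations, divide by $\tau_k$ and sum. This gives
\[
\sum_k\tau_k^{-1}\|U^{k+1}-U^k\|_{\au}^2\le\|G_h\ff\|_{\au}\sum_k\|U^{k+1}-U^k\|_{\au},
\]
and hence $\max_k\|U^k\|_{\au}\le T\|G_h\ff\|_{\au}\to0$. So the discrete cost of the zero control tends to zero. That cost bounds $\frac\gamma2\|M\|_T^2$. Therefore $M\to0$ and $\|m-M\|_T\to\|m^0\|_T>0$.
\end{proof}

\section{Conclusions}
Under stationary elliptic regularity and for an $H^1$ target pressure, the two-field scheme of \cite{KLS} approximates the optimal control and pressure uniformly in the range \eqref{range}. This range allows either the effective storage or the permeability to vanish, and Theorem~\ref{thm:nec} shows that uniform convergence can fail when both do. The best uniform temporal order is $1/2$ for equal steps and $1$ for graded steps. In space we obtain every $\theta\le s$ below the barrier $1/2$. We have not decided whether $\theta=1/2$ is attained, or whether the restriction $\theta\le s$ is sharp.

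\begin{thebibliography}{99}
\bibitem{AB} G. Acosta and J. P. Borthagaray, \emph{A fractional Laplace equation: regularity of solutions and finite element approximations}, SIAM J. Numer. Anal. \textbf{55} (2017), 472--495.
\bibitem{Bell} S. R. Bell, \emph{A duality theorem for harmonic functions}, Michigan Math. J. \textbf{29} (1982), 123--128.
\bibitem{Biot} M. A. Biot, \emph{General theory of three-dimensional consolidation}, J. Appl. Phys. \textbf{12} (1941), 155--164.
\bibitem{BS} L. Bociu and S. Strikwerda, \emph{Optimal control in poroelasticity}, Appl. Anal. \textbf{101} (2022), 1774--1796.
\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg, \emph{On an extremal problem for polynomials in $n$ variables}, Math. USSR-Izv. \textbf{7} (1973), 345--356.
\bibitem{Cle} Ph. Cl\'ement, \emph{Approximation by finite element functions using local regularization}, RAIRO Anal. Num\'er. \textbf{9} (1975), 77--84.
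\bibitem{Gri} P. Grisvard, \emph{Elliptic problems in nonsmooth domains}, Pitman, 1985.
\bibitem{GMV} T. Gudi, D. Mora, and N. Verma, \emph{Virtual element approximations for distributed or Neumann boundary optimal control problems governed by poroelasticity equation}, arXiv:2608.22107, 2026.
\bibitem{Hin} M. Hinze, \emph{A variational discretization concept in control constrained optimization: the linear-quadratic case}, Comput. Optim. Appl. \textbf{30} (2005), 45--61.
\bibitem{JK} D. Jerison and C. E. Kenig, \emph{The inhomogeneous Dirichlet problem in Lipschitz domains}, J. Funct. Anal. \textbf{130} (1995), 161--219.
\bibitem{KLS} A. Khan, J. J. Lee, and H. Singh, \emph{Distributed optimal control problems governed by poroelasticity equations}, arXiv:2605.30839, 2026.
\bibitem{KZ} C. Kreuzer and P. Zanotti, \emph{Inf-sup stable discretization of the quasi-static Biot's equations in poroelasticity}, arXiv:2407.02939, 2024.
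\bibitem{Lee1} J. J. Lee, \emph{Numerical approximation of distributed optimal control problems governed by linear thermo-poroelasticity}, arXiv:2609.24448, 2026.
\bibitem{Lee2} J. J. Lee, \emph{Locking-free numerical methods for poroelasticity optimal control problems with minimal regularities}, arXiv:2611.22585, 2026.
\bibitem{Lee3} J. J. Lee, \emph{Optimal control of quasi-static poroviscoelasticity with vanishing storage and structural viscosity}, arXiv:2611.40482, 2026.
\bibitem{MV} D. Meidner and B. Vexler, \emph{A priori error estimates for space-time finite element discretization of parabolic optimal control problems. Part I}, SIAM J. Control Optim. \textbf{47} (2008), 1150--1177.
\bibitem{Nic} S. Nicaise, \emph{About the Lam\'e system in a polygonal or a polyhedral domain and a coupled problem between the Lam\'e system and the plate equation. I}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) \textbf{19} (1992), 327--361.
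\bibitem{PW} P. J. Phillips and M. F. Wheeler, \emph{Overcoming the problem of locking in linear elasticity and poroelasticity: an heuristic approach}, Comput. Geosci. \textbf{13} (2009), 5--12.
\bibitem{RC} J. R. Rice and M. P. Cleary, \emph{Some basic stress diffusion solutions for fluid-saturated elastic porous media with compressible constituents}, Rev. Geophys. Space Phys. \textbf{14} (1976), 227--241.
\bibitem{SZ} L. R. Scott and S. Zhang, \emph{Finite element interpolation of nonsmooth functions satisfying boundary conditions}, Math. Comp. \textbf{54} (1990), 483--493.
\bibitem{Sho} R. E. Showalter, \emph{Diffusion in poro-elastic media}, J. Math. Anal. Appl. \textbf{251} (2000), 310--340.
\bibitem{Stein} E. M. Stein, \emph{Singular integrals and differentiability properties of functions}, Princeton University Press, 1970.
\bibitem{Tho} V. Thom\'ee, \emph{Galerkin finite element methods for parabolic problems}, 2nd ed., Springer, 2006.
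\end{thebibliography}
\end{document}
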